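\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\vep}{\varepsilon}

\title{A Stone Theorem for Nearest Neighbor Classification via\\ Vector Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbor classification of deep features often becomes more accurate when the vectors are cut into segments that vote. We determine exactly when this procedure is universally Bayes consistent. The features form an exchangeable array, so their dependence on the hidden state of an example is arbitrary, and so are the labels. Take $n$ training examples, $c$ segments of length $b$ and $k$ neighbors per segment, and let an adversary overwrite a fraction $\vep$ of the entries. The vote attains the Bayes risk for all arrays with Gaussian noise if and only if $kc\to\infty$, $b\to\infty$, $b\vep\to0$ and $b(k/n)^{4/b}$ stays bounded. For rougher noise, a smoothness exponent replaces the number $4$. Thus one neighbor per segment is enough, and the critical segment length is then $4\log n/\log\log n$. Without segmentation, $d$ features require $d^{(1/4-o(1))d}$ examples, whatever the value of $k$. The main tool is a version of Stone's lemma whose constant does not depend on the dimension.
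\end{abstract}

\section{Introduction}

A pretrained network can be reused on a new task by running a nearest neighbor search on its features. Gripon, Hacene, L\"owe and Vermet~\cite{GHLV} found that accuracy improves if the feature vectors are cut into $c$ segments, each of which is searched separately and casts $k$ votes. They proved that an intermediate $c$ can beat both extremes when each class is a fixed vector with rare, large perturbations and the dictionaries are small. They also suggested that more segments can stand in for more neighbors. Votes over subsets of features go back to the experiments of Bay~\cite{Bay} and Ho~\cite{Ho}. The analyses in~\cite{CS,TF} concern ensembles whose subspaces are selected using the data.

The benchmark for such a rule is Stone's theorem~\cite{Stone}: in fixed dimension, the $k$-nearest neighbor rule reaches the Bayes risk for every distribution when $k\to\infty$ and $k/n\to0$. One neighbor is not enough~\cite{CH}, unless the examples are, for instance, resampled or compressed~\cite{HS,KW}. Stone's proof uses a geometric constant that is exponential in the dimension~\cite[Ch.~5]{DGL}. The theorem fails in infinite dimension~\cite{CG,Pestov}, where one remedy is to choose a number of coordinates by validation~\cite{BBW}. It is also known that in high dimension a few points, called hubs, attract many queries~\cite{RNI}, and that a class of small variance can win all comparisons~\cite{HMN}. These results do not say how fast the dimension may grow with the sample size.

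This leaves three questions about segmentation:
\begin{itemize}
\item Can it reach the Bayes risk with no model for the classes?
\item In what sense do segments replace neighbors?
\item Exactly which segment lengths work?
\end{itemize}

We answer them for exchangeable features. Theorem~\ref{thm:main} shows that, for noise of smoothness $\gamma\in(0,4]$, universal consistency is equivalent to
\[
kc\to\infty,\qquad b\to\infty,\qquad b\vep\to0,\qquad b\,(k/n)^{\gamma/b}=O(1),
\]
where $b$ is the segment length and $\vep$ the rate of perturbations. To our knowledge this is new even for $c=1$, where it is a form of Stone's theorem in growing dimension.

Section 2 introduces the model and the rule. Section 3 shows first that each of the four conditions is needed, and then that together they suffice. Section 4 compares the result with the measurements of~\cite{GHLV}, and Section 5 concludes.

\section{Segmentation of exchangeable features}

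The training examples are numbered $\mu=1,\dots,n$, and $\mu=0$ is the test example. Example $\mu$ has a hidden state $Z^\mu$ and a label $Y^\mu\in\{1,\dots,K\}$, and these pairs are i.i.d. Coordinate $i\ge1$ has a parameter $W_i$, which one may think of as the weights of a neuron. The sequence $W=(W_i)$ is i.i.d.\ and independent of the examples. States and parameters take values in standard Borel spaces. Given all these variables, the real features $X_i^\mu$ are independent, and the law of $X_i^\mu$ is a measurable function of $(Z^\mu,W_i)$.

We call this model an \emph{array}. It does not change with $n$. By the Aldous--Hoover theorem~\cite{Aldous}, every infinite random matrix whose law is invariant under permutations of rows and of columns is a mixture of such feature matrices. We make two standing assumptions.
\begin{itemize}
\item[(A1)] Distinct states $z$ give distinct laws of $(W_1,X_1^0)$ given $Z^0=z$.
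\item[(A2)] The law of a feature given $(z,w)$ has a density $p_{z,w}$, and $\E\log(1+|X^0_1|)<\infty$.
\end{itemize}
The first is a convention, since indistinguishable states can be merged. Remark~\ref{rem:dither} shows how to enforce the second.

Put $\eta_y(z)=\P(Y^0=y\mid Z^0=z)$. No classifier has error probability below the Bayes risk
\[
L^*=1-\E\max_y\eta_y(Z^0).
\]
Let $L_\nu$ be the error probability of a plurality vote among $\nu$ labels drawn independently from $\eta(Z^0)$. This is the classical limiting risk of the $\nu$-nearest neighbor rule~\cite{CH,DGL}.

The \emph{segmentation rule} sees the training labels and the first $d=bc$ features of every example. It cuts these features into $c$ consecutive segments of length $b$. For each $j\le c$ it finds the set $\Nb_j$ of the $k$ training examples whose $j$th segment is closest, in Euclidean distance $|\cdot|$, to that of the test example. It returns a label maximizing
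\[
V_y=\frac1{kc}\sum_{j=1}^c\sum_{\mu\in\Nb_j}\I\{Y^\mu=y\}.
\]
Ties in distance are broken by index, and ties in the vote uniformly at random.

We allow rare perturbations of any size. An \emph{$\vep$-perturbation} first overwrites at most $\vep nd$ training entries in expectation. It may use $W$ and the training examples, but not the test example. It then overwrites at most $\vep d$ test entries in expectation, and may now use everything except $Y^0$. The value $\vep=0$ is allowed.

The parameters $b,c,k,\vep$ are deterministic functions of $n$, with $1\le k\le n$. Limits are taken as $n\to\infty$, and we write
\[
\delta=(k/n)^{1/b}.
\]
The rule is \emph{universally consistent} on a class of arrays if its error probability tends to $L^*$ for every array in the class and every sequence of $\vep$-perturbations.

It remains to measure the smoothness of the noise. Let $\lambda_s(x)=e^{-|x|/s}/(2s)$ be the Laplace density, let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and set
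\[
\omega(s)=\E\,h^2\big(p_{Z^0,W_1},\,p_{Z^0,W_1}*\lambda_s\big).
\]
For every array, $\omega(s)>0$ for $s>0$ and $\omega(s)\to0$ as $s\to0$.

\begin{lemma}\label{lem:omega}
Let $p$ be a density and $q=p*\lambda_s$.
\begin{itemize}
\item[a)] $s^2q''=q-p$ in the sense of distributions.
\item[b)] If $p$ is the $N(0,\sigma^2)$ density, then $h^2(p,q)\le\int(p-q)^2/q\le2s^4/\sigma^4$.
\item[c)] $\omega(Ts)\le2T^4\omega(s)$ for $T\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part a) holds because $\lambda_s$ has Fourier transform $1/(1+s^2t^2)$. By a) and the Cauchy--Schwarz inequality,
\[
\int\frac{(p-q)^2}q=s^4\int\frac{(p''*\lambda_s)^2}{p*\lambda_s}\le s^4\int\frac{(p'')^2}p,
\]
which gives b).

The Fourier transform also shows that $\lambda_{Ts}=\E\lambda_s^{*J}$, where $J\ge1$ is geometric with mean $T^2$. Convolution does not increase the metric $h$, so $h(p,p*\lambda_s^{*J})\le Jh(p,q)$. Part c) follows from the convexity of $h^2$ and from $\E J^2\le2T^4$.
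\end{proof}

For $0<\gamma<4$, let $\A_\gamma$ be the class of arrays with $\omega(s)=o(s^\gamma)$ as $s\to0$. By c), no array has $\omega(s)=o(s^4)$. At this endpoint we let $\A_4$ be the class of arrays with \emph{Gaussian noise}: for some $\sigma>0$, each $p_{z,w}$ is the convolution of $N(0,\sigma^2)$ with an arbitrary law depending on $(z,w)$. By b), $\A_4\subseteq\A_\gamma$ for all $\gamma$.

\section{Regimes where the vote is or is not optimal}

\subsection{When the vote fails}

In this subsection there are two labels, and we pass to subsequences freely. We begin with the elementary obstructions.

\begin{proposition}\label{prop:easy}
If the rule is universally consistent on $\A_4$, then $kc\to\infty$, $b\to\infty$, $k/n\to0$ and $b\vep\to0$.
\end{proposition}

\begin{proof}
Suppose that $kc\le\nu$. Take standard Gaussian features and independent labels with $\P(Y=2)=1/3$. All votes go to label 2 with probability at least $3^{-\nu}$, so the risk stays away from $L^*=1/3$.

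Suppose that $b$ is constant. Let $\P(Y=2)=1/4$. Let $(b+1)Z$ be binomial with parameters $b+1$ and $1/2$, conditioned to be even if $Y=1$ and odd if $Y=2$. Then $L^*=0$. The two conditional laws have the same moments up to order $b$. Let each feature be a Bernoulli$(Z)$ variable plus standard Gaussian noise. A single segment is then independent of the label, so $\E[V_2\mid Y^0=2]=1/4$. By Markov's inequality the risk is at least $1/8$.

Suppose that $k/n\ge a>0$. Take two Gaussian classes with different means, one of probability $a/4$. Then $L^*=0$. With probability tending to one, the small class has fewer than $k/2$ training examples and cannot win.

Finally, suppose that $k/n\to0$ and $b\vep\ge a$, where $0<a\le1/2$. Take standard Gaussian features and independent labels with $\P(Y=1)=1/2+a/8$. Mark each training example of label 1 with probability $a$. In every segment of a marked example, overwrite one entry by a number so large that, with probability tending to one, no marked example is selected. This uses at most $anc\le\vep nd$ entries in expectation. Given the marks and the features, the unmarked labels are i.i.d., and label 2 is the more likely one. The vote is monotone and symmetric in these labels, so it returns 2 with probability at least $1/2-o(1)$. The risk is therefore at least $1/2-o(1)$, while $L^*=1/2-a/8$.
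\end{proof}

Long segments fail for a different reason: a rare state can supply almost all neighbors. Call an array a \emph{hub array} if $\P(Z=m)=2^{-m-1}$ for $m\ge0$, and $Y=1$ exactly when $Z=0$. Its Bayes risk is zero. Let $P_z$ be the law of the first segment given $W$ and $Z=z$. For a test example with $Z^0=0$, let $B_m$ be the ball centered at its first segment such that
\[
P_0(B_m)=2^{-m}k/n=2^{-m}\delta^b .
\]

\begin{lemma}\label{lem:hub}
Suppose that there are sample sizes $n_m\to\infty$ such that, at $n=n_m$,
\begin{equation}\label{eq:hub}
\P\big(P_m(B_m)\ge8^mP_0(B_m)\mid Z^0=0\big)\to1\qquad(m\to\infty).
\end{equation}
Then the risk at $n_m$, without perturbations, is at least $1/2-o(1)$.
\end{lemma}

\begin{proof}
On the event in \eqref{eq:hub}, the number of training segments of state $m$ in $B_m$ is conditionally binomial with mean at least $2^{m-1}k$. So $B_m$ contains all $k$ neighbors with probability tending to one. The expected number of training segments of label 1 in $B_m$ is $2^{-m-1}k$. All segments have the same law, hence $\E[V_1\mid Z^0=0]\to0$.
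\end{proof}

The hubs below have slightly reduced variance. This is the effect observed in~\cite{HMN}, and also the reason why an optimal random codebook for a Gaussian source has smaller variance than the source. We need to follow it down to the scale at which it disappears.

\begin{proposition}\label{prop:gauss}
If $b\delta^4$ is unbounded, the rule is not universally consistent on $\A_4$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:easy} we may assume $k/n\to0$. We may also assume that $b\delta^4\to\infty$ and that $\delta$ converges. In particular $b\to\infty$ and $\delta^{1/b}\to1$.

Suppose first that $\delta\to1$. Take two equally likely classes, with $N(0,1)$ and $N(0,1/4)$ features, and a test example from the first class. A training segment of the second class lies within squared distance $1.4b$ with probability tending to one. For the first class this probability is exponentially small in $b$, hence $o(\delta^b)=o(k/n)$. So almost all votes are wrong.

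Now let $\delta\le\delta_1<1$, and let $P_0=N(0,I_b)$. Fix $m$, and write $B_m=B(x,r)$ and $a=P_0(B_m)$. In probability, $|x|^2=b+O(\sqrt b)$. Let $G$ have the law $P_0$ conditioned on $B_m$. The function
\[
\Phi(x)=\log\int_{|v|\le r}e^{-\langle x,v\rangle-|v|^2/2}\,dv,
\]
with $r$ held fixed, has gradient $x-\E G$ and Hessian $\operatorname{Cov}G$. Since $\Phi$ is radial, there is a number $u$ such that $\E G=(1-u)x$ and $G$ has variance $u$ in every direction orthogonal to $x$. Under a standard Gaussian law conditioned on a convex set, every 1-Lipschitz function has variance at most one~\cite{BL}. Thus $0<u\le1$, $\operatorname{Var}|G|\le1$, and
\begin{equation}\label{eq:norm}
\E|G|^2\le(1-u)^2|x|^2+(b-1)u+1\le b-bu(1-u)+O(\sqrt b).
\end{equation}

We bound $u$ from both sides. The relative entropy of $G$ with respect to $P_0$ is $\log(1/a)$. Project onto $x^\perp$ and use that a Gaussian law maximizes entropy for given covariance. This gives
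\[
\log(1/a)\ge\tfrac{b-1}2(u-1-\log u),
\]
so $u\ge a^{2/(b-1)}/e\ge\delta^2/3$ for large $n$.

Next fix $\theta\in(0,1)$ with $2\theta^2<\log(1/\delta_1)$. Under $N(\theta x,I_b)$, a ball about $x$ of squared radius $(1+(1-\theta)^2+o(1))b$ has mass $1/2$. By the Cauchy--Schwarz inequality, its $P_0$-mass is at least $e^{-\theta^2|x|^2}/4>a$. This ball therefore contains $B_m$, and
\[
u^2|x|^2+(b-1)u\le\E|G-x|^2\le(1+(1-\theta)^2+o(1))\,b .
\]
Hence $u$ stays away from 1.

By \eqref{eq:norm} and Chebyshev's inequality for $|G|$, there is $\kappa>0$ such that $|G|^2\le b-\kappa b\delta^2+O(\sqrt b)$ with conditional probability at least $3/4$. Put $\sigma^{-2}=1+b^{-1/2}$. On this event, the logarithm of the density of $N(0,\sigma^2I_b)$ with respect to $P_0$ at $G$ is
\[
\frac b2\log(1+b^{-1/2})-\frac{|G|^2}{2\sqrt b}\ \ge\ \frac\kappa2\sqrt b\,\delta^2-O(1)\ \to\ \infty .
\]
So the ratio of the masses that $N(0,\sigma^2I_b)$ and $P_0$ give to $B_m$ tends to infinity in probability.

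Choose $n_m$, with $b(n_m)$ strictly increasing, such that this ratio exceeds $8^m$ with probability at least $1-2^{-m}$. Give state $m$ centered Gaussian features with the corresponding variance $\sigma^2\in[1/2,1)$. This hub array lies in $\A_4$ and satisfies \eqref{eq:hub}.
\end{proof}

With rougher noise, hubs appear for shorter segments.

\begin{proposition}\label{prop:rough}
Let $0<\gamma<4$. If $b\delta^\gamma$ is unbounded, the rule is not universally consistent on $\A_\gamma$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:gauss} we may assume $b\delta^\gamma\to\infty$ and $\delta\to0$. Again $\delta^{1/b}\to1$.

We build a hub array in which $W_i\in\{0,1,\dots\}$ is the type of coordinate $i$, and type $l\ge1$ has probability $w_l$. A feature of type $l$ has law $N(0,s_l^2)$, with $s_0=1$. The only exception is that state $m\ge1$ has law $N(0,s_m^2/4)$ in coordinates of type $m$. At stage $m$ we choose, in this order, $\theta\in(0,1]$, a large integer $N_m$, and a large sample size $n_m$. With $b$ and $\delta$ evaluated at $n_m$, we put
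\[
s_m=\theta\delta,\qquad w_m=N_m/b .
\]
Since $b\delta^\gamma\to\infty$, we can require $w_m\le2^{-m}s_m^\gamma$, and $w_m\le2^{-m}/b(n_l)$ for all $1\le l<m$. By Lemma~\ref{lem:omega} b) and dominated convergence,
\[
\frac{\omega(s)}{s^\gamma}\le32s^{4-\gamma}+32\sum_{m\ge1}2^{-m}\min\big\{(s_m/s)^\gamma,(s/s_m)^{4-\gamma}\big\}\to0\qquad(s\to0).
\]
So the array lies in $\A_\gamma$.

Consider the first segment of a test example of state 0 at $n=n_m$. The following hold with probability tending to one as $m\to\infty$, provided $N_m\to\infty$:
\begin{itemize}
\item no coordinate has type greater than $m$;
\item the number $N$ of coordinates of type $m$ lies in $[N_m/2,2N_m]$;
\item on these coordinates, the squared norm is within one percent of $\tau=Ns_m^2$;
\item on the other $b'=b-N$ coordinates, the squared norm is at most $2b'$.
\end{itemize}
Condition on such a segment and on $W$. Split its squared distance to a sample from $P_z$, $z\in\{0,m\}$, into the part $U_z$ coming from type $m$ and the rest. The distribution function $F$ of the rest is the same for both states. If $t$ is the squared radius of $B_m$, then $P_z(B_m)=\E F(t-U_z)$. The $U_z$ are scaled noncentral chi-squared variables, with means within $0.01\tau$ of $2\tau$ for $z=0$ and of $1.25\tau$ for $z=m$. Hence, for large $N_m$ and an absolute constant $\kappa_0>0$,
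\begin{equation}\label{eq:U}
\P(U_m\le1.4\tau)\ge\tfrac12,\qquad\P(U_0\le3\tau)\ge\tfrac12,\qquad\P(U_0\le1.5\tau)\le e^{-\kappa_0N}.
\end{equation}

We claim that there are $\kappa_1,C_1>0$, depending only on the earlier stages, such that for large $n_m$
\begin{equation}\label{eq:slope}
\kappa_1\delta^{-2}\le(\log F)'\le C_1\delta^{-2}\qquad\text{on }[t_0,t],\quad t_0=t-3\tau .
\end{equation}
Gaussian measures are log-concave~\cite{BL}, so the logarithm of the mass of a ball is a concave increasing function of its radius. Therefore $\log F$ is concave. Bounding the Gaussian density on the ball gives
\[
\Big(\frac v{Cb'}\Big)^{b'/2}\le F(v)\le\Big(\frac{Cv}{b'}\Big)^{b'/2}\qquad(0<v\le b'),
\]
where $C$ depends only on $\min_{l<m}s_l$. The upper bound holds for all $v>0$.

Write $a=2^{-m}\delta^b$. By \eqref{eq:U}, $F(t_0)\le2a$ and $F(t)\ge a$. As $n_m\to\infty$ we have $a^{2/b'}\sim\delta^2$ and $\tau\le2N_m\delta^2$, so the second inequality gives $t_0\ge b\delta^2/(2C)$. At $t_1=4Cb'\delta^2\le b'$ we have $F(t_1)\ge2^{b'}a$, so the first gives $t_0<t_1$. The chord of $\log F$ over $[t_0/2,t_0]$ has slope at most $b'\log(2C^2)/t_0$. This proves the upper bound in \eqref{eq:slope}. That bound implies $F(t)\le2ae^{6C_1N_m}$. Hence $t<t_1$ for large $n_m$, and the chord over $[t,t_1]$ has slope at least $b'/(2t_1)$. This proves the lower bound.

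Now choose $\theta$ with $1.5\,C_1\theta^2\le\kappa_0$. Then \eqref{eq:U} and \eqref{eq:slope} give
\begin{align*}
P_0(B_m)&\le F(t-1.5\tau)+e^{-\kappa_0N}F(t)\le2F(t-1.5\tau),\\
P_m(B_m)&\ge\tfrac12F(t-1.4\tau)\ge\tfrac12e^{\kappa_1\theta^2N_m/20}F(t-1.5\tau).
\end{align*}
A large $N_m$ makes the ratio at least $8^m$, and Lemma~\ref{lem:hub} applies.
\end{proof}

\subsection{When the vote succeeds}

We now show that there are no further obstructions. Throughout this subsection, hypothesis (H) means that $b\to\infty$ and that one of the following holds:
\[
\text{(i) } b\,\omega(\delta)\to0;\qquad\qquad\text{(ii) the array lies in $\A_4$ and } b\delta^4=O(1).
\]
In both cases $\delta\to0$. For (i) this follows from $\delta^4\le2\omega(\delta)/\omega(1)$.

The task is to rule out hubs. Stone does this by covering $\R^b$ with exponentially many cones. We integrate along single rays instead, which costs only a factor 2. Let $v_b$ be the volume of the unit ball of $\R^b$.

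\begin{lemma}\label{lem:ray}
Let $a,R>0$, and let $g$ be a positive density on $\R^b$ such that $\log g$ is Lipschitz with constant $b/(2R)$. Define $\rho(x)$ by $v_b\rho(x)^bg(x)=a$, and let $D(x)$ be the closed ball about $x$ of radius $\min\{\rho(x),R\}$. Then
\[
\int\I\{y\in D(x)\}\,g(x)\,dx\le2a\qquad\text{for every }y\in\R^b .
\]
\end{lemma}

\begin{proof}
For a unit vector $e$, put $G(t)=v_bt^bg(y+te)$. For almost every $t\in(0,R]$,
\[
G'(t)\ge\Big(\frac bt-\frac b{2R}\Big)G(t)\ge\frac b{2t}G(t).
\]
In particular $G$ increases on $[0,R]$. Moreover, $y\in D(y+te)$ exactly when $t\le R$ and $G(t)\le a$. In polar coordinates about $y$, the integral is the average over $e$ of
\[
\int_0^R\I\{G(t)\le a\}\frac btG(t)\,dt\le2\int_0^R\I\{G(t)\le a\}G'(t)\,dt\le2a.\qedhere
\]
\end{proof}

The next proposition is our substitute for Stone's lemma. Its proof compares a density with its ball averages through the Laplacian, as in the fixed-dimensional risk expansions of~\cite{PSV}. The exponent 4 arises because the Laplacian of a product density, divided by that density, is a sum of $b$ independent centered terms. It is therefore of order $\sqrt b$ rather than $b$.

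\begin{proposition}\label{prop:ball}
Assume (H), and consider one segment of the unperturbed data. For every $\alpha>0$ there is $C\ge1$ such that, for all large $n$, there is a random set $D$ with the following properties.
\begin{itemize}
\item[a)] $D$ is determined by $W$ and the test segment. It is either empty, or a closed ball about the test segment of radius at most $C\delta\sqrt b$.
\item[b)] $\P(y\in D\mid W)\le Ck/n$ for every $y\in\R^b$.
\item[c)] With probability at least $1-\alpha$, $D$ contains at least $k$ training segments.
\end{itemize}
\end{proposition}

\begin{proof}
Let $X$ be the test segment, and let $P$ and $f$ be its law and density given $W$. Given $W$, the training segments are independent copies of $X$.

\emph{Step 1: a bound on the radius.} Partition $\R^b$ into cubes of side $u\le1$, and let $Q$ be the cube containing $X$. Let $\Gamma$ be the product of $b$ standard Cauchy laws. Summing over the cubes shows that $P(Q)<e^{-b/2}\Gamma(Q)$ has probability at most $e^{-b/2}$. Also
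\[
\Gamma(Q)\ge u^b\prod_{i\le b}\frac1{\pi(2+|X_i|)^2}.
\]
By (A2) and Markov's inequality, there is a constant $A$ such that this is at least $(ue^{-A})^b$ with probability at least $1-\alpha/4$. Take $u=e^{A+1}\delta$ and $R=u\sqrt b$. For large $n$, with probability at least $1-\alpha/3$,
\begin{equation}\label{eq:radius}
P(B(X,R))\ge e^{b/2}k/n .
\end{equation}

\emph{Step 2: the set $D$.} Let $s=2u$ and $g=f*\lambda_s^{\otimes b}$. Then $\log g$ is Lipschitz with constant $\sqrt b/s=b/(2R)$. For a constant $T\ge2$, apply Lemma~\ref{lem:ray} with $a=T^2k/n$. Put $D=D(X)$ if $f(X)\le Tg(X)$, and $D=\emptyset$ otherwise. Then a) holds, and $\P(y\in D\mid W)\le2Ta$ gives b).

We claim that, for $T$ large and then $n$ large, with probability at least $1-\alpha/3$,
\begin{equation}\label{eq:claim}
f(X)\le Tg(X),\qquad\text{and}\qquad P(D(X))\ge a/T\ \text{ if }\rho(X)\le R.
\end{equation}
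Together with \eqref{eq:radius} this gives $P(D)\ge Tk/n$. By Chebyshev's inequality, $D$ then contains fewer than $k$ training segments with conditional probability at most $4/T\le\alpha/3$. So c) follows from the claim.

Write $S_r\phi(x)$ and $M_r\phi(x)$ for the averages of a function $\phi$ over the sphere and the ball of radius $r$ about $x$. If $\rho=\rho(x)\le R$, then
\begin{equation}\label{eq:mass}
P(D(x))=a\,M_\rho f(x)/g(x).
\end{equation}

\emph{Step 3: the claim in case (i).} Given $W$, the densities $f$ and $g$ are mixtures over the state $z$, with the same mixing law, of $f_z=\bigotimes_ip_i$ and $g_z=\bigotimes_iq_i$. Here $p_i=p_{z,W_i}$ and $q_i=p_i*\lambda_s$. Put $H=\sum_ih^2(p_i,q_i)$. Its mean over $z$ and $W$ is $b\,\omega(s)$, which tends to zero by Lemma~\ref{lem:omega} c). Subadditivity of $h^2$ gives $\|f_z-g_z\|_1\le2\sqrt H$.

Let $\psi_i=\sqrt{p_i/q_i}-1$. By Lemma~\ref{lem:omega} a),
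\[
s^2\Delta g_z(x)=-g_z(x)\sum_i\big(2\psi_i(x_i)+\psi_i(x_i)^2\big).
\]
Under $g_z$ the variables $\psi_i(x_i)$ are independent, with second moments $h^2(p_i,q_i)$ and means $-h^2(p_i,q_i)/2$. Hence $s^2\|\Delta g_z\|_1\le2\sqrt H+2H$. Averaging over $z$ and $W$, we obtain
\begin{equation}\label{eq:small}
\E\|f-g\|_1\to0,\qquad s^2\,\E\|\Delta g\|_1\to0 .
\end{equation}

For smooth $\phi$, the divergence theorem gives $\partial_rS_r\phi=(r/b)M_r\Delta\phi$. Also $M_r\phi$ is an average of the $S_t\phi$ with $t\le r$. The function $g$ is continuous and $\Delta g\in L^1$, so mollification yields, almost everywhere,
\[
\sup_{r\le R}|M_rg-g|\le\Psi:=\int_0^R\frac tb\,M_t|\Delta g|\,dt,\qquad\|\Psi\|_1=\frac{s^2}8\|\Delta g\|_1 .
\]

By \eqref{eq:small} it suffices to prove \eqref{eq:claim} for $X$ drawn from $g$. The three events
\[
f(X)>2g(X),\qquad\Psi(X)>g(X)/4,\qquad\int_{D(X)}|f-g|>a/4
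\]
then have conditional probabilities at most $\|f-g\|_1$, $4\|\Psi\|_1$ and $8\|f-g\|_1$. The last bound uses Fubini's theorem and Lemma~\ref{lem:ray}. Outside these events, if $\rho(X)\le R$, then $P(D(X))\ge3a/4-a/4=a/2$. This proves the claim for every $T\ge2$.

\emph{Step 4: the claim in case (ii).} The statement is invariant under rescaling the features, so take $\sigma=1$. Then $X$ is the sum of a standard Gaussian vector $\xi$, with density $\varphi$, and an independent vector. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:omega} b),
\[
\E\Big[\frac{f(X)}{g(X)}\,\Big|\,W\Big]=\int\frac{f^2}g\le\int\frac{\varphi^2}{\varphi*\lambda_s^{\otimes b}}\le(1+2s^4)^b=O(1).
\]
Also $\E[g(X)/f(X)\mid W]=1$. So $f(X)/g(X)$ is bounded away from $0$ and $\infty$ in probability. By \eqref{eq:mass}, it remains to bound $\inf_{r\le R}M_rf(X)/f(X)$ from below in probability.

Put $\beta=r^2|\xi|^2/(2b)$. The moments of the uniform law on the sphere give
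\[
\frac{S_r\varphi(\xi)}{\varphi(\xi)}
=e^{-r^2/2}\sum_{j\ge0}\frac{\beta^j}{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2i}b\Big)^{-1}
\ge\exp\Big(-\frac{r^2}2+\beta-\frac{\beta^2}b\Big).
\]
Here we bounded the product below by $e^{-j(j-1)/b}$ and applied Jensen's inequality to the Poisson law of mean $\beta$. For all $r\le R$, the right side is at least $e^{-\Lambda}$, where
\[
\Lambda=\frac{R^2\,\big||\xi|^2-b\big|}{2b}+\frac{R^4|\xi|^4}{4b^3}.
\]
Since $R^2=O(\sqrt b)$, the variable $\Lambda$ is bounded in probability. Bayes' formula now gives
\[
\inf_{r\le R}\frac{M_rf(X)}{f(X)}\ge\E[e^{-\Lambda}\mid X,W].
\]
The right side is below $e^{-t}/2$ with probability at most $2\P(\Lambda>t)$. None of these bounds depends on $T$, so the claim holds for $T$ large.
\end{proof}

We can now follow the plan of Stone's proof~\cite{Stone}. The additional point is that different segments choose different examples.

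\begin{proposition}\label{prop:cons}
Assume (H) and $b\vep\to0$. Under any $\vep$-perturbations, the error probability tends to $L^*$ if $kc\to\infty$, and to $L_\nu$ if $kc=\nu$ is constant.
\end{proposition}

\begin{proof}
Fix $\alpha>0$. Let $C$ and $D_1,\dots,D_c$ be given by Proposition~\ref{prop:ball} for the $c$ segments. The first three steps concern the unperturbed data.

\emph{Step 1: neighbors have the right label distribution.} We show that, for each label $y$,
\begin{equation}\label{eq:bias}
\E\,\frac1k\sum_{\mu\in\Nb_1}|\eta_y(Z^\mu)-\eta_y(Z^0)|\to0 .
\end{equation}
By the law of large numbers and (A1), $Z^0$ is almost surely a measurable function of $(W_i,X_i^0)_{i\ge1}$. We may take the $W_i$ to lie in $[0,1]$. By martingale convergence and $L^1$ approximation, there are $\ell$ and a uniformly continuous function $\phi$ with values in $[0,1]$ such that
\[
\phi^\mu=\phi\big((W_i,X_i^\mu)_{i\le\ell}\big),\qquad\zeta^\mu=|\eta_y(Z^\mu)-\phi^\mu|
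\]
satisfy $\E\zeta^\mu\le\alpha/C$. Given $W$, the set $D_1$ is independent of the training examples. So b) and c) give
\[
\E\,\frac1k\sum_{\mu\in\Nb_1}\zeta^\mu\le\alpha+\frac nk\cdot\frac{Ck}n\,\E\zeta^1\le2\alpha .
\]

Let $\Nb_1'$ consist of the members of $\Nb_1$ whose first segment is within distance $C\delta\sqrt b$ of the test segment. Then $\Nb_1'=\Nb_1$ with probability at least $1-\alpha$. The coordinates of the segment are exchangeable, so for $b\ge\ell$,
\[
\E\,\frac1k\sum_{\mu\in\Nb_1'}\sum_{i\le\ell}(X_i^\mu-X_i^0)^2\le\ell C^2\delta^2\to0 .
\]
By uniform continuity, the average of $|\phi^\mu-\phi^0|$ over $\Nb_1$ has mean at most $\alpha+o(1)$. The left side of \eqref{eq:bias} is therefore at most $4\alpha+o(1)$. Since $\alpha$ is arbitrary, \eqref{eq:bias} follows. By symmetry it holds for every segment.

\emph{Step 2: segments rarely share neighbors.} Let $c\ge2$. Let $\pi(z,w)$ be the largest mass that $p_{z,w}$ gives to an interval of length $4C\delta$. By dominated convergence, $\E\pi(Z^0,W_1)\to0$.

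Condition on $W$, on $Z^0$, on the training examples and on the first test segment. This fixes $\Nb_1$. If the second segment of an example $\mu\in\Nb_1$ lies in $D_2$, then $|X_i^\mu-X_i^0|\le2C\delta$ for at least half of the coordinates $i$ of that segment. By Markov's inequality this has conditional probability at most $(2/b)\sum_{b<i\le2b}\pi(Z^0,W_i)$. Hence $\E|\Nb_1\cap\Nb_2|\le(\alpha+o(1))k$, and so
\begin{equation}\label{eq:overlap}
\E|\Nb_1\cap\Nb_2|=o(k).
\end{equation}

\emph{Step 3: the vote.} Let $a^\mu=|\{j:\mu\in\Nb_j\}|/(kc)$ be the weight of example $\mu$. By \eqref{eq:overlap},
\[
\E\sum_\mu(a^\mu)^2\le\frac1{kc}+o(1).
\]
Given $W$ and all states and features, the labels are independent with laws $\eta(Z^\mu)$. So $V_y$ has conditional mean $\sum_\mu a^\mu\eta_y(Z^\mu)$ and conditional variance at most $\sum_\mu(a^\mu)^2$. If $kc\to\infty$, then \eqref{eq:bias} gives $\E|V_y-\eta_y(Z^0)|\to0$.

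If $kc=\nu$, then by \eqref{eq:overlap} the votes come from $\nu$ distinct examples with probability tending to one. By \eqref{eq:bias}, their labels can be coupled with $\nu$ independent draws from $\eta(Z^0)$ so that all agree with probability tending to one.

\emph{Step 4: perturbations.} Suppose that the $j$th test segment is untouched and that $D_j$ contains at least $k$ of the original training segments. A member of $\Nb_j$ can lose its vote only if its own segment is overwritten, or if it is displaced by an overwritten segment that now lies in $D_j$. So the number of changed votes is at most the number of old and new positions of overwritten segments that lie in $D_j$.

Given $W$, these positions are independent of the test example. By b), the expected total over $j$ is at most $2\vep nd\cdot Ck/n$. The supposition fails for an expected fraction at most $\alpha+b\vep$ of the segments. Thus the expected fraction of changed votes is at most $\alpha+(1+2C)b\vep$. It tends to zero because $\alpha$ is arbitrary, and both conclusions of Step 3 persist.

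Finally, given $Z^0$, the label $Y^0$ is independent of the votes. This gives the limit $L_\nu$ when $kc=\nu$. When $kc\to\infty$, the excess risk is at most $\sum_y\E|V_y-\eta_y(Z^0)|\to0$.
\end{proof}

The two subsections combine into the main result.

\begin{theorem}\label{thm:main}
Let $0<\gamma\le4$. The segmentation rule is universally consistent on $\A_\gamma$ if and only if
\[
kc\to\infty,\qquad b\to\infty,\qquad b\vep\to0,\qquad\limsup_{n\to\infty}\ b\Big(\frac kn\Big)^{\gamma/b}<\infty .
\]
If the last three conditions hold and $kc=\nu$ is constant, the error probability tends to $L_\nu$ for every array in $\A_\gamma$.
\end{theorem}

\begin{proof}
Necessity follows from Propositions~\ref{prop:easy}, \ref{prop:gauss} and~\ref{prop:rough}, since $\A_4\subseteq\A_\gamma$. Conversely, the second and fourth conditions give $\delta\to0$. They imply (H)(ii) if $\gamma=4$. If $\gamma<4$ they imply (H)(i), because $b\,\omega(\delta)=o(b\delta^\gamma)$. Now apply Proposition~\ref{prop:cons}.
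\end{proof}

\begin{rem}
Let $n/k\to\infty$. The fourth condition holds if $b\le b_*$, where
\[
b_*=\gamma\,\frac{\log(n/k)}{\log\log(n/k)},
\]
and fails if $\limsup b/b_*>1$. Take Gaussian noise, no perturbations and $d\ge5\log n/\log\log n$. Then neither $c=1$ nor $c=d$ is universally consistent, for any choice of $k$. In contrast, $k=1$ is universally consistent whenever $b\to\infty$, $b=o(d)$ and $b\le b_*$. So the advantage of intermediate segmentation found in~\cite{GHLV} does not require outliers. Outliers only add the condition $b\vep\to0$, the counterpart of the condition $p\ll1/l$ in that paper.
\end{rem}

\begin{rem}
For $c=1$, $\vep=0$ and $d\to\infty$, the theorem concerns the ordinary $k$-nearest neighbor rule. That rule is universally consistent on $\A_4$ if and only if $k\to\infty$ and $n/k\ge(d/C)^{d/4}$ for some constant $C$. Exponentially many examples are not enough.
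\end{rem}

\begin{rem}\label{rem:dither}
The noise may be supplied by the user. Take any array satisfying (A1), possibly with discrete or heavy-tailed features, or with features that are deterministic functions of $(Z^\mu,W_i)$. Apply $\arctan$ to every entry and add independent Gaussian noise of any fixed positive variance. Both operations are injective on probability laws, so (A1) and $L^*$ are preserved. The new array satisfies (A2) and lies in $\A_4$. After this preprocessing, the four conditions with $\gamma=4$ give consistency for every such array.
\end{rem}

\section{Comparison with experiments}

We report no new experiments. Table 1 of~\cite{GHLV} covers seven pairs of a feature extractor and a dataset, each with $k=1$ and $k=5$. It agrees qualitatively with the role of the product $kc$ in Theorem~\ref{thm:main}. For $k=1$ the best $c$ is intermediate in all seven cases. Passing to $k=5$ never increases the best $c$, and it changes the best accuracy by less than one percentage point. For Inception V3 on CIFAR10, the accuracy is $0.8519$ at $(k,c)=(1,1)$, $0.8652$ at $(1,4)$ and $0.8689$ at $(5,1)$.

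The theorem is asymptotic and concerns the worst array, so it does not predict the best length for a given dataset. The equation $b^{b/4}=n$ gives $b\approx16$ for $n=50\,000$, whereas the best lengths measured with $k=1$ lie between 32 and 128.

\section{Conclusion}

For exchangeable features, four explicit conditions decide whether a vote over segments is universally consistent. A segment must be long enough to identify the label distribution of an example. It must also be short enough to escape perturbations and hubs. Within this range, $c$ segments with $k$ neighbors each have the limiting risk of a rule with $kc$ neighbors, which makes the suggestion of~\cite{GHLV} exact.

Two questions remain open here: the rate of convergence when the labels depend smoothly on the state, and whether a correction for hubs can make longer segments universally consistent.

\begin{thebibliography}{99}
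\bibitem{Aldous} D.~Aldous, Representations for partially exchangeable arrays of random variables, \emph{J. Multivariate Anal.} 11, 1981.
\bibitem{Bay} S.~Bay, Combining nearest neighbor classifiers through multiple feature subsets, \emph{ICML}, 1998.
\bibitem{BBW} G.~Biau, F.~Bunea and M.~Wegkamp, Functional classification in Hilbert spaces, \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{BL} H.~Brascamp and E.~Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22, 1976.
\bibitem{CS} T.~Cannings and R.~Samworth, Random-projection ensemble classification, \emph{J. Roy. Statist. Soc. B} 79, 2017.
\bibitem{CG} F.~C\'erou and A.~Guyader, Nearest neighbor classification in infinite dimension, \emph{ESAIM Probab. Stat.} 10, 2006.
\bibitem{CH} T.~Cover and P.~Hart, Nearest neighbor pattern classification, \emph{IEEE Trans. Inform. Theory} 13, 1967.
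\bibitem{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.
\bibitem{GHLV} V.~Gripon, G.~B.~Hacene, M.~L\"owe and F.~Vermet, Improving accuracy of nonparametric transfer learning via vector segmentation, arXiv preprint, October 2017.
\bibitem{HMN} P.~Hall, J.~S.~Marron and A.~Neeman, Geometric representation of high dimension, low sample size data, \emph{J. Roy. Statist. Soc. B} 67, 2005.
\bibitem{HS} P.~Hall and R.~Samworth, Properties of bagged nearest neighbour classifiers, \emph{J. Roy. Statist. Soc. B} 67, 2005.
\bibitem{Ho} T.~K.~Ho, Nearest neighbors in random subspaces, \emph{Advances in Pattern Recognition}, Springer, 1998.
\bibitem{KW} A.~Kontorovich and R.~Weiss, A Bayes consistent 1-NN classifier, arXiv:1407.0208.
\bibitem{Pestov} V.~Pestov, Is the $k$-NN classifier in high dimensions affected by the curse of dimensionality?, arXiv:1110.4347.
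\bibitem{PSV} D.~Psaltis, R.~Snapp and S.~Venkatesh, On the finite sample performance of the nearest neighbor classifier, \emph{IEEE Trans. Inform. Theory} 40, 1994.
\bibitem{RNI} M.~Radovanovi\'c, A.~Nanopoulos and M.~Ivanovi\'c, Hubs in space: popular nearest neighbors in high-dimensional data, \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{Stone} C.~Stone, Consistent nonparametric regression, \emph{Ann. Statist.} 5, 1977.
\bibitem{TF} Y.~Tian and Y.~Feng, RaSE: random subspace ensemble classification, \emph{J. Mach. Learn. Res.} 22, 2021.
\end{thebibliography}

\end{document}
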